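# Network Connectivity Minimization: An Approximability Trichotomy for Fixed Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deleting a few nodes or edges to weaken a network is a basic step in immunization and in the vulnerability analysis of infrastructure. Many measures of connectivity, including the numbers of walks, closed walks and triangles, count homomorphisms from a small pattern $F$. Two challenges remain for such measures. First, general hardness proofs tailor the measure to the input, so they do not tell which fixed measures are tractable. Second, the familiar $(1-1/e)$ guarantee concerns the connectivity that is removed, and gives no ratio for the connectivity that remains. In this paper, we classify the approximability of the remaining connectivity for every fixed connected pattern with at least one edge, given deletion costs and a strict budget. Under edge deletion, unless P = NP, a constant factor is achievable *if and only if $F$ is weakly norming*, a notion from the theory of graph limits. For these patterns we give a greedy algorithm (REBUILD). For every other bipartite pattern, approximation within $n^{\varepsilon}$ is NP-hard for some $\varepsilon=\varepsilon(F)>0$; this result uses non-uniform, polynomially bounded costs. For non-bipartite patterns, and under node deletion, known theorems exclude every finite ratio.

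## CCS CONCEPTS

• **Mathematics of computing → Paths and connectivity problems**; **Approximation algorithms**.

## 1 INTRODUCTION

Many interventions on a network aim to leave it poorly connected. A health agency closes contacts so that an infection has few routes, and a grid operator looks for the lines whose loss would hurt most. Chen et al. [7, 8] unified such tasks by writing connectivity as a weighted count of subgraphs, to be minimized within a deletion budget. Their framework covers measures based on walks, closed walks and triangles.

The standard method repeatedly deletes the element of highest impact. It removes at least a $(1-1/e)$ fraction of the connectivity that an optimal solution removes [7]. Chen, Peng, Ying and Tong [8] showed that this fraction is optimal over the framework as a whole. They also asked which intrinsic property of the measure and the operation decides whether an instance is tractable.

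Two challenges stand in the way of an answer. On the theoretic side, the reductions of [8] encode a set system in the list of subgraphs to be counted. An application fixes the measure first, and only the network varies. On the algorithmic side, the stated objective is the *remaining* connectivity. If the optimum removes 99.9% of all walks, a $(1-1/e)$ guarantee allows a solution to leave hundreds of times as many walks as necessary.

We address both challenges for measures that count homomorphisms from a fixed connected pattern $F$. The deciding property turns out to be whether a root of the measure satisfies the triangle inequality. Patterns with this property are called *weakly norming*, and they have been studied in connection with Sidorenko's conjecture [9, 13]. Our main contributions are as follows.

- *A Complete Classification with Costs.* We prove that edge deletion is NP-hard to approximate within a polynomial factor for every connected bipartite pattern that is not weakly norming. One violation of the triangle inequality, however slight, suffices. The reduction uses polynomially bounded edge costs, and we do not claim the result for unit costs.
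- *A Matching Algorithm.* For every connected weakly norming pattern with $p$ edges, REBUILD respects the budget and achieves ratio $(2p)^p$ under edge deletion, for arbitrary positive costs.

Closely related measures fall on different sides. With edge costs, closed walks of length four can be minimized within a constant factor. Unless P = NP, walks of length three admit only polynomial factors, and triangles admit no finite factor.

## 2 PROBLEM DEFINITION

In this section, we define the measures and the optimization problem. Table 1 lists the main symbols. All graphs are simple and undirected.

**Table 1: Main Symbols.**

| Symbol | Definition and Description |
|---|---|
| $G(V,E)$ | a network with $n$ nodes and $m$ edges |
| $F$ | a fixed connected pattern with $q$ vertices and $p\ge1$ edges |
| $C(G)$ | the connectivity $\hom(F,G)$ |
| $\mathbf A,\mathbf A'$ | symmetric non-negative matrices |
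| $c,\ B$ | the deletion costs and the budget |
| $\mathcal X$ | the set of deleted elements |

### 2.1 Network Connectivity Measures

A *homomorphism* from $F$ to $G$ is a function on vertices that sends edges to edges. We let $C(G)=\hom(F,G)$ be their number. This is the measure $\sum_{\pi\subseteq G}f(\pi)$ of [7, 8] in which $f(\pi)$ counts the homomorphisms with image $\pi$. Paths count walks, cycles count closed walks, and $K_3$ counts each triangle six times. For a symmetric non-negative $n\times n$ matrix, put

$$\hom(F,\mathbf A)=\sum_{x:V(F)\to[n]}\ \prod_{uv\in E(F)}\mathbf A(x_u,x_v),\qquad \|\mathbf A\|_F=\hom(F,\mathbf A)^{1/p}.$$

A bipartite pattern $F$ is **weakly norming** if

$$\|\mathbf A+\mathbf A'\|_F\le\|\mathbf A\|_F+\|\mathbf A'\|_F \tag{1}$$

for all symmetric non-negative $\mathbf A,\mathbf A'$ of equal order. This is equivalent to the usual definition by kernels on $[0,1]^2$, since step functions are dense.

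### 2.2 Network Connectivity Minimization

**Problem 1. Network Connectivity Minimization (MINCON$(F)$)**

**Given:** *(1) a network $G$; (2) an operation, either node deletion or edge deletion; (3) a positive integer cost for each node or edge; and (4) a budget $B\ge0$.*

**Output:** *a set $\mathcal X$ of nodes or edges with $c(\mathcal X)\le B$ that minimizes $C(G\setminus\mathcal X)$.*

Unit costs give the problem of [8]. An algorithm has *ratio* $\alpha$ if it respects the budget and always returns a set with $C(G\setminus\mathcal X)\le\alpha\cdot\mathrm{OPT}$.

## 3 FUNDAMENTAL LIMITS

In this section, we state the classification, explain what makes it difficult, and present its two hardness results.

**Theorem 1. Trichotomy of MINCON.** *Fix a connected pattern $F$ with $p\ge 1$ edges.*

1. *Under edge deletion, if $F$ is weakly norming, a deterministic polynomial algorithm has ratio $(2p)^p$.*
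2. *Under edge deletion, if $F$ is bipartite but not weakly norming, the best polynomial-time ratio is $n^{\Theta(1)}$ unless P = NP. The hardness uses non-uniform costs.*
3. *Under edge deletion with non-bipartite $F$, and under node deletion with any $F$, no polynomial algorithm has a finite ratio unless P = NP.*

*Proof.* Part 1 follows from Lemmas 4 and 5, and part 3 from Theorem 2. The lower bound in part 2 is Theorem 3. For the upper bound, delete every edge if the budget allows it. Otherwise $\mathrm{OPT}\ge1$, and every solution has value at most $n^q$. □

### 3.1 Theoretic Challenges of MINCON

Consider walks with three edges. Take $N$ disjoint stars with $D^2$ leaves each, and a $D$-regular graph on their centers. The stars contain $\Theta(ND^4)$ walks and the regular graph contains $ND^3$, but their union contains at least $ND^5$. The two edge sets are in conflict, and conflicts can encode independent sets.

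For a general pattern, we know only that some pair of matrices violates (1). This raises two difficulties. A solution may delete parts of the conflicting edge sets in a way that destroys almost all copies of $F$ cheaply. Moreover, joining many conflicts in one network creates unintended copies of $F$. We handle both by studying the images of $F$ that can dominate a homomorphism count. They satisfy a Hölder-type inequality for *every* bipartite pattern (Lemma 7), and their shape determines which of two constructions applies.

### 3.2 Fundamental Limit #1: No Finite Ratio

The first limit is a direct consequence of known results.

**Theorem 2. Hardness of Reaching Zero.** *Under node deletion, and under edge deletion with non-bipartite $F$, deciding whether $\mathrm{OPT}=0$ is NP-hard, even for unit costs.*

*Proof.* The property $\hom(F,G)=0$ is closed under taking subgraphs. It holds for edgeless graphs and fails for large cliques. Minimum node deletion is NP-hard for every hereditary property that holds for infinitely many graphs and fails for infinitely many [14]. Minimum edge deletion is NP-hard for every non-trivial subgraph-closed property satisfied by all bipartite graphs [1]. The latter condition holds when $F$ is not bipartite. □

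### 3.3 Fundamental Limit #2: Polynomial Inapproximability

The second limit is the main technical result of the paper.

**Theorem 3. Hardness beyond Weakly Norming Patterns.** *Let $F$ be connected, bipartite and not weakly norming. There is $\varepsilon>0$ such that MINCON$(F)$ under edge deletion is NP-hard to approximate within $n^\varepsilon$, even when the costs are bounded by a polynomial in $n$.*

*Proof.* See Appendix. □

## 4 ALGORITHM AND ANALYSIS

In this section, we present an algorithm for weakly norming patterns and analyze it.

### 4.1 Algorithmic Challenges of MINCON

Impact scores computed in the input network can be dominated by copies of $F$ that any good solution destroys. Such scores are hard to compare with the small count left by an optimal solution. We therefore work in the opposite direction, starting from the empty network and restoring edges until the missing ones fit the budget.

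### 4.2 REBUILD: The Proposed Algorithm

For an edge set $H$ and $e\notin H$, let $g(e\mid H)=C(H+e)-C(H)$. This counts the homomorphisms into $H+e$ that use $e$, so it is non-decreasing in $H$.

**Algorithm 1** The REBUILD Algorithm

**Input:** a network $G(V,E)$, edge costs $c$, and a budget $B$.
**Output:** an edge set $\mathcal X$ with $c(\mathcal X)\le B$.

1. $H\leftarrow\emptyset$
2. **while** $c(E\setminus H)>B$, add to $H$ an edge $e\notin H$ that minimizes $g(e\mid H)/c(e)$
3. **return** $\mathcal X=E\setminus H$

### 4.3 Proof and Analysis

*4.3.1 Effectiveness.* The argument adapts the analysis of greedy load balancing in the $L_p$ norm [3].

**Lemma 4. Effectiveness of REBUILD.** *If $F$ is weakly norming, REBUILD has ratio $(2p)^p$.*

*Proof.* We may assume $c(E)>B$. Let $H^*\neq\emptyset$ be the set of edges kept by an optimal solution. Let $H$ be the algorithm's set just before its last addition. For $e\in H$, let $g_e$ be the increase of $C$ when $e$ was added.

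Since $H$ is infeasible, $c(H\setminus H^*)<c(H^*\setminus H)$. The greedy rule and the monotonicity of $g$ give $g_e/c(e)\le g(e'\mid H)/c(e')$ for all $e\in H$ and $e'\in H^*\setminus H$. Therefore

$$C(H)=\sum_{e\in H}g_e\le\sum_{e\in H\cap H^*}g_e+\sum_{e'\in H^*\setminus H}g(e'\mid H).$$

The right side counts pairwise distinct homomorphisms into $H\cup H^*$, each using an edge of $H^*$. Let $\mathbf A,\mathbf A^*$ be the adjacency matrices of $H,H^*$. Each such homomorphism contributes at least 1 to $\hom(F,\mathbf A+\mathbf A^*)-\hom(F,\mathbf A)$, and no term of this difference is negative. By (1),

$$2\|\mathbf A\|_F^p\le(\|\mathbf A\|_F+\|\mathbf A^*\|_F)^p.$$

Thus $\|\mathbf A\|_F\le\|\mathbf A^*\|_F/(2^{1/p}-1)$. The last added edge has norm at most $\|\mathbf A^*\|_F$, because $H^*$ contains an edge. By (1) again, the final network has norm at most $\|\mathbf A^*\|_F/(1-2^{-1/p})\le2p\|\mathbf A^*\|_F$. □

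*4.3.2 Efficiency.*

**Lemma 5. Complexity of REBUILD.** *For fixed $F$, REBUILD uses $O(n^2+m^2n^{q-2})$ arithmetic operations.*

*Proof.* There are at most $m$ rounds, each with at most $m$ candidates. To evaluate a candidate, send an edge of $F$ to it and enumerate the images of the other $q-2$ vertices. □

## 5 INSTANTIATIONS

In this section, we apply Theorem 1 to standard measures. Even cycles, complete bipartite graphs and hypercubes are weakly norming [13], as are all reflection graphs [9]. Weakly norming graphs are edge-transitive [18], which excludes every path with at least three edges.

**Corollary 6. Standard Measures.** *Under edge deletion with costs, and assuming P ≠ NP, the best polynomial-time ratios are as in Table 2.*

**Table 2: Approximability for Fixed Patterns.**

| Measure | Best ratio |
|---|---|
| walks of length 1 or 2 | $O(1)$ |
| closed walks of even length | $O(1)$ |
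| homomorphisms from a biclique or a hypercube | $O(1)$ |
| walks of length $\ell\ge3$ | $n^{\Theta(1)}$ |
| homomorphisms from a connected bipartite graph that is not edge-transitive | $n^{\Theta(1)}$ |
| triangles, and closed walks of odd length $\ell\ge3$ | none finite |

## 6 RELATED WORK

We review the literature from two perspectives, (a) connectivity optimization and (b) graph norms and related tools.

**Connectivity Optimization.** The closest work is [8], discussed in Section 1. Li and Yu [15] study triangle minimization. For the leading eigenvalue, Saha et al. [17] give bicriteria algorithms that hit closed walks and lose at least a logarithmic factor in cost. Bazgan et al. [5] approximate the largest subgraph with bounded leading eigenvalue. Removing *all* copies of a connected graph by edge deletion is NP-hard unless that graph is a star, by Gishboliner, Levanzov and Shapira [12] and Gishboliner and Honest [11]. Those results concern injective copies. They do not give a gap for our measures, since a bipartite pattern has a homomorphism into a single edge.

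**Graph Norms and Related Tools.** Hatami [13] characterized weakly norming graphs by a Hölder inequality. Conlon and Lee [9] derive such inequalities from reflections. Our Lemma 7 obtains one for arbitrary bipartite patterns by convex separation. It uses the fact that logarithms of homomorphism counts add under products, as in the tropical approach of Blekherman et al. [6]. We also use maximal correlation [19] and a form of reverse hypercontractivity [16]. The combinatorial skeletons of our two constructions resemble length-bounded cuts [4] and edge-colored clustering [2], respectively. We know of no earlier computational characterization of weakly norming graphs.

## 7 CONCLUSIONS

We have classified the approximability of connectivity minimization with costs for all measures defined by one connected pattern. Unless P = NP, the best ratio is constant, polynomial or infinite, and it is constant exactly for edge deletion with a weakly norming pattern. The classification of bipartite patterns under unit costs remains open, as do the optimal constants and exponents.

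## 8 APPENDIX: PROOF OF THEOREM 3

Throughout, $F$ is connected and bipartite, and constants depend only on $F$. Section 8.1 develops the tools. Section 8.2 states a gadget lemma and derives Theorem 3 from it. Sections 8.3 and 8.4 prove the gadget lemma.

### 8.1 Block Systems

A *system* $\Sigma$ over a graph $\Gamma$, called its *template*, consists of the following data. Each vertex $a$ has a non-empty finite *class* $V_a$ and a weight $\omega_a>0$. Each edge $ab$ has a *block*, which is a bipartite graph between $V_a$ and $V_b$.

A *map* is a homomorphism $\chi:F\to\Gamma$. A *lift* of $\chi$ chooses a point of $V_{\chi(u)}$ for every $u\in V(F)$, so that each edge of $F$ goes to an edge of the corresponding block. The *value* of $\chi$ is

$$\operatorname{val}_\Sigma(\chi)=\#\{\text{lifts of }\chi\}\cdot\prod_{u\in V(F)}\omega_{\chi(u)}.$$

If all weights are 1, the union of the blocks is a network with connectivity $\sum_\chi\operatorname{val}(\chi)$. We use three operations.

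- *Product.* For two systems over $\Gamma$, take Cartesian products of classes, join two points when they are adjacent in both coordinates, and multiply weights. Values multiply.
- *Pullback.* Given a homomorphism $\theta:\Gamma'\to\Gamma$, give each vertex and edge of $\Gamma'$ a copy of the data of its image. The new value of $\chi$ is the old value of $\theta\chi$.
- *Twins.* The system $\Sigma[M]$ replaces each point of $V_a$ by $\lceil M\omega_a\rceil$ twins and has unit weights. Each value is multiplied by a factor between $M^q$ and $(1+O(1/M))M^q$. A uniform lift in $\Sigma[M]$ is a uniform lift in $\Sigma$ with independent uniform twin indices.

A *maximizer* is a map of largest value, provided that value is positive. A system is *critical* if it has a maximizer and every maximizer is onto the template. Here "onto" refers to both vertices and edges. A graph is *critical* if it is the template of a critical system. There are finitely many critical graphs, since each is an image of $F$. Choosing a maximizer with inclusion-minimal image shows:

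**(★)** *Every system that has a maximizer has one whose image is critical.*

**Lemma 7. Domination.** *There is a probability distribution $\tau$ on the homomorphisms $\varphi:F\to F$ with critical image such that, for every system and every map $\chi$,*

$$\operatorname{val}(\chi)\le\prod_{\varphi\in\operatorname{supp}\tau}\operatorname{val}(\chi\varphi)^{\tau(\varphi)}.$$

*In particular, if $\chi$ is a maximizer, then so is $\chi\varphi$ for every $\varphi\in\operatorname{supp}\tau$.*

*Proof.* By pulling back along $\chi$, it suffices to treat systems over $F$ and $\chi=\mathrm{id}$. We may assume $\operatorname{val}(\mathrm{id})>0$. Then all values are positive, since a lift of $\mathrm{id}$ composed with $\varphi$ is a lift of $\varphi$.

To each such system associate the vector $(\log\operatorname{val}(\varphi)-\log\operatorname{val}(\mathrm{id}))_\varphi$, indexed by the $\varphi$ with critical image. The set $Z$ of these vectors is closed under addition, by taking products. By (★), no vector of $Z$ is negative in every coordinate. The same holds in the convex hull of $Z$: a counterexample could be given rational coefficients, and an integer multiple of it would lie in $Z$.

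Separating this convex hull from the open negative orthant gives a non-zero $\tau\ge0$ with $\langle\tau,z\rangle\ge0$ for all $z\in Z$. Normalize $\tau$. □

Fix $\varphi_0\in\operatorname{supp}\tau$. Write $\tau_0=\tau(\varphi_0)$, and let $I\subseteq F$ be the image of $\varphi_0$. The next lemma says that many surviving copies of $I$ force many surviving copies of $F$.

**Lemma 8. Robustness.** *Let $K\ge1$ and $\operatorname{val}_\Sigma(\chi)>0$, and suppose $\operatorname{val}_\Sigma(\chi\varphi)\le K\operatorname{val}_\Sigma(\chi)$ for all $\varphi\in\operatorname{supp}\tau$. Obtain $\Sigma'$ by deleting edges from blocks. Let $\eta$ be the probability that a uniform lift of $\chi$ in $\Sigma$ sends all edges of $I$ to surviving edges. Then*

$$\operatorname{val}_{\Sigma'}(\chi\varphi_0)\ge(\eta/K)^{1/\tau_0}\operatorname{val}_\Sigma(\chi).$$

*Proof.* Pull back along $\chi$, using the blocks of $\Sigma'$ on the edges of $I$ and those of $\Sigma$ elsewhere. Lemma 7 for the identity gives

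$$\eta\operatorname{val}_\Sigma(\chi)\le\operatorname{val}_{\Sigma'}(\chi\varphi_0)^{\tau_0}\,\big(K\operatorname{val}_\Sigma(\chi)\big)^{1-\tau_0}.\qquad\square$$

We also need a reverse hypercontractive inequality in the spirit of [16], and include a proof.

**Lemma 9. Joint Survival.** *Let $\nu$ be a distribution with full support on a finite product $\Omega_1\times\dots\times\Omega_r$. For every sufficiently large integer $\zeta$, all functions $u_j:\Omega_j\to[0,\infty)$ satisfy*

$$\mathbb E_\nu\prod_j u_j^\zeta\ge\prod_j(\mathbb E u_j)^\zeta.$$

*If several distributions satisfy this inequality with the same $\zeta$, so does their product.*

*Proof.* We may assume $\mathbb Eu_j=1$. Let $V=\sum_j\operatorname{Var}u_j$, and let $a>0$ be the smallest atom of any marginal. Write $\nu=b\nu_\times+(1-b)\nu'$ with $0<b<1$, where $\nu_\times$ is the product of the marginals. Then $\nu'$ has the same marginals as $\nu$.

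Since $u_j-1$ has mean zero, its maximum is at least $a\|u_j-1\|_\infty$. Hence $\mathbb E(u_j-1)_+^2\ge a^3\operatorname{Var}u_j$. The inequality $u^\zeta\ge1+\zeta(u-1)+\binom\zeta2(u-1)_+^2$ now gives

$$\mathbb E_{\nu_\times}\prod_j u_j^\zeta\ge1+\tbinom\zeta2a^3V.$$

If some $\|u_j-1\|_\infty\ge1/2$, then $V\ge a/4$, and the term $b\nu_\times$ alone contributes at least 1 for large $\zeta$. Otherwise $\log u_j\ge(u_j-1)-(u_j-1)^2$, so $\mathbb E_{\nu'}\prod_j u_j^\zeta\ge1-\zeta V$. The total is then at least $1+V\big(b\binom\zeta2a^3-\zeta\big)$, which is at least 1 for large $\zeta$.

For a product of distributions, integrate one coordinate at a time. □

### 8.2 The Reduction

We reduce from independent set in graphs $Q$ of maximum degree 3, which is NP-hard [10]. Let $Q$ have $N$ vertices, and compute a proper coloring $\alpha:V(Q)\to\{1,2,3,4\}$ greedily.

We will build a system in which some blocks are *items* and some pairs of items are *conflicts*. They have the following *layout*.

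- Each item belongs to one vertex of $Q$ and is labeled *in* or *out*.
- The conflicts among the items of $v$ form a tree with at most five edges, each joining an in-item to an out-item. The tree contains a path $l_v,s_v,r_v$.
- For each edge $uv$ of $Q$, there is a conflict between an in-item of $u$ and an in-item of $v$.

A joint distribution of two variables has *connected support* if its support, viewed as a bipartite graph, is connected.

**Lemma 10. Gadget.** *Suppose $F$ is not weakly norming. There are constants $0<\Theta_0<\Theta_1$ and a polynomial construction of a system $\Sigma$ with $O(N)$ classes, items and conflicts in the above layout, and a* witness *map for each conflict. Its classes, weights and blocks come from a finite list independent of $Q$, and the following hold.*

**(G1)** *Let $S$ be independent in $Q$. After deleting the out-items of $S$ and the in-items of $V(Q)\setminus S$, every map has value at most $\Theta_0$.*

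**(G2)** *Every witness $\chi$ has $\operatorname{val}(\chi)\ge\Theta_1$, and $\operatorname{val}(\chi\varphi)\le\operatorname{val}(\chi)$ for all $\varphi\in\operatorname{supp}\tau$.*

*Moreover, fix $M$. Each item $i$ has a positive rational distribution $\mu_i$ on its edges in $\Sigma[M]$, and each conflict $ij$ has a coupling $\kappa_{ij}$ of $\mu_i$ and $\mu_j$. These distributions, and those in (G4), come from a finite list. For some constant $\zeta$ the following hold.*

**(G3)** *Delete any item edges from the power $\Sigma[M]^t$, where $t\ge1$. If both edges of a pair drawn from $\kappa_{ij}^{\otimes t}$ survive with probability $\delta$, then the probability $\eta$ of Lemma 8 for the witness of $ij$ is at least $\delta^\zeta$.*

**(G4)** *For each $v$, the couplings $\kappa_{l_vs_v}$ and $\kappa_{s_vr_v}$ are marginals of a joint distribution of three edges, in which the $l_v$-edge and the $r_v$-edge have connected support.*

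**Proof of Theorem 3.** Let $k\le N$ be the target size of the independent set.

*The instance.* Choose $K>1$ with $K^{1+1/\tau_0}<\Theta_1/\Theta_0$. Choose a constant $M$ so that passing to $\Sigma[M]$ multiplies every value by a factor in $[M^q,KM^q]$. The network $G$ is the union of the blocks of $\Sigma[M]^t$, where $t=\Theta(\log N)$ is fixed below.

The *maximal correlation* of two variables is the largest correlation between a function of one and a function of the other. For a finite distribution with connected support it is less than 1, and it is unchanged by taking independent copies [19]. Let $\rho<1$ bound it for all the pairs in (G4). Put

$$\gamma=\frac{1}{\lceil60/(1-\rho)\rceil N^2},\qquad\delta=\frac{\gamma}{100N}.$$

Let $D\le5N$ be the number of tree conflicts, and let $d_i$ be the number that contain item $i$. Designate one in-item $i(v)$ for each $v$. An edge $e$ of item $i$ costs $d_i\,\mu_i^{\otimes t}(e)$, plus $\gamma\,\mu_i^{\otimes t}(e)$ if $i$ is designated. The budget is

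$$B=D+\gamma(N-k).$$

Every other edge costs $B+1$ and so cannot be deleted. Multiplying by a common denominator of size $N^2e^{O(t)}$ makes all costs positive integers bounded by a polynomial in $N$.

*Completeness.* Suppose $S$ is independent and $|S|\ge k$. The deletion in (G1) removes exactly one item of each tree conflict, so it costs $D+\gamma(N-|S|)\le B$. The remaining connectivity is at most

$$O(N^q)\,(KM^q\Theta_0)^t. \tag{2}$$

*Soundness.* Consider a solution within budget in which, for every conflict, both edges survive with probability at most $\delta$. We show that $Q$ has an independent set of size $k$.

Let $b_i$ be the indicator that an edge of item $i$ survives, and let $a_i=\mathbb Eb_i$. Under $\kappa_{ij}^{\otimes t}$,

$$a_i+a_j-1=2\Pr[b_i=b_j=1]-\Pr[b_i=b_j],\qquad|a_i+a_j-1|\le\Pr[b_i=b_j]. \tag{3}$$

Let $\Delta$ be the sum of $\Pr[b_i=b_j]$ over all tree conflicts. The budget constraint says that

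$$\sum_{\text{tree conflicts }ij}(a_i+a_j-1)+\gamma\sum_va_{i(v)}\ge\gamma k.$$

By (3), $\Delta+\gamma k\le10N\delta+\gamma\sum_va_{i(v)}$. Hence $\Delta\le2\gamma N$ and $\sum_va_{i(v)}\ge k-0.1$.

Fix $v$, and drop it from the subscripts. Take $t$ independent copies of the distribution in (G4). If $b_l\ne b_r$, then $b_s$ equals one of them. Therefore

$$\Delta\ge\mathbb E(b_l-b_r)^2\ge(1-\rho)(\operatorname{Var}b_l+\operatorname{Var}b_r)\ge(1-\rho)\,a_l(1-a_l).$$

So $a_l$ is within $2\Delta/(1-\rho)$ of 0 or 1. Applying (3) along the tree, we find a bit $z_v$ such that every in-item $i$ of $v$ has

$$|a_i-z_v|\le\frac{3\Delta}{1-\rho}\le\frac1{10N}.$$

The set $S=\{v:z_v=1\}$ has size at least $k-0.2$, and hence at least $k$. If two vertices of $S$ were adjacent, both edges of their conflict would survive with probability at least $0.8>\delta$. Thus $S$ is independent.

*The gap.* If $Q$ has no independent set of size $k$, every solution has a conflict with joint survival probability above $\delta$. Apply Lemma 8 to its witness in $\Sigma[M]^t$, with $K^t$ in place of $K$. By (G2) and (G3), the remaining connectivity is at least

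$$(\delta^\zeta K^{-t})^{1/\tau_0}(M^q\Theta_1)^t. \tag{4}$$

The ratio of (4) to (2) is at least $N^{-O(1)}\big(\Theta_1/(\Theta_0K^{1+1/\tau_0})\big)^t$. It exceeds $N$ when $t$ is a sufficiently large constant multiple of $\log N$. Since $N\le n\le N^{O(1)}$, the construction is polynomial and the gap exceeds $n^\varepsilon$ for a constant $\varepsilon>0$. □

It remains to prove Lemma 10. We count a single edge as a star. A point is *universal* if it is adjacent to all points of all neighboring classes.

### 8.3 Proof of Lemma 10 When Some Critical Graph Is Not a Star

**The base system.** Among the critical graphs that are not stars, choose $J$ with $|V(J)|+|E(J)|$ largest. A homomorphic image of a star is a star, so maximality gives:

**(‡)** *Every homomorphism from a critical graph onto $J$ is an isomorphism.*

Take a critical system over $J$. A small generic change of its weights creates no new maximizers. It also ensures that all remaining maximizers $\psi$ have the same numbers $n_a=|\psi^{-1}(a)|\ge1$.

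Next, pass to twins with a large parameter $M_0$, and add a universal point to each class. Each value becomes $M_0^q$ times its old value, plus $O(M_0^{q-1})$. Again no new maximizers arise. Call the resulting unit-weight critical system $\Sigma_J$. Let $\Lambda$ be its largest value, and let $\Lambda'<\Lambda$ bound the values of its other maps.

Fix a maximizer $\psi$. By Lemma 7, $\psi\varphi_0$ is a maximizer, so $\psi$ sends $I$ onto $J$. By (‡), it does so isomorphically. Thus $J$ is connected and bipartite. As it is not a star, it contains a path $w,x,y,z$.

**The construction.** Form $\Gamma$ from $J$ by replacing

- $w$ by two vertices $w^0,w^1$, and $z$ by two vertices $z^0,z^1$;
- $x$ by vertices $x_v$, and $y$ by vertices $y_v$, for $v\in V(Q)$.

For each edge of $J$ other than $xy$, join all copies of its two ends. Join $x_u$ to $y_v$ if $u=v$, or if $uv\in E(Q)$ and $\alpha(u)<\alpha(v)$.

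Let $\mathrm{pr}:\Gamma\to J$ be the projection. Choose $\beta>1$ with $\Lambda'\beta^{4q}\le\Lambda\beta^{-4}$. The system $\Sigma$ is the pullback of $\Sigma_J$ along $\mathrm{pr}$, with weights

$$\omega_{x_v}=\beta^{\alpha(v)/n_x},\qquad\omega_{y_v}=\beta^{-\alpha(v)/n_y},\qquad\omega_{w^0}=\beta^{-3/n_w},\qquad\omega_{z^0}=\beta^{-3/n_z},$$

and all other weights 1. Put $\Theta_0=\Lambda\beta^{-4}$ and $\Theta_1=\Lambda\beta^{-3}$. The in-items of $v$ are $l_v=w^1x_v$ and $r_v=y_vz^1$. Its out-item is $s_v=x_vy_v$.

A *section* is a homomorphism $\theta:J\to\Gamma$ with $\mathrm{pr}\,\theta=\mathrm{id}$. It is determined by a path $(w^i,x_u,y_v,z^j)$. For every maximizer $\psi'$ of $\Sigma_J$,

$$\operatorname{val}(\theta\psi')=\Lambda\,\beta^{\alpha(u)-\alpha(v)-3(2-i-j)}. \tag{5}$$

The conflicts are listed below. The witness of each is $\theta\psi$ for the indicated section $\theta$.

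| Conflict | Section |
|---|---|
| $l_v,\ s_v$ | $(w^1,x_v,y_v,z^0)$ |
| $s_v,\ r_v$ | $(w^0,x_v,y_v,z^1)$ |
| $l_u,\ r_v$, where $uv\in E(Q)$ and $\alpha(u)<\alpha(v)$ | $(w^1,x_u,y_v,z^1)$ |

**(G1).** After the deletion, take a maximizer $\chi$ with critical image. If $\mathrm{pr}\,\chi$ is not a maximizer of $\Sigma_J$, then $\operatorname{val}(\chi)\le\Lambda'\beta^{4q}\le\Theta_0$.

Otherwise $\mathrm{pr}$ sends the image of $\chi$ onto $J$. By (‡), $\chi=\theta\,\mathrm{pr}\,\chi$ for a section $\theta$ that avoids the deleted items. If this section has $u=v$, then $s_v$ survives, so $i=j=0$ and the exponent in (5) is $-6$. If $u\ne v$, then one of $u,v$ is outside $S$. Hence $i=0$ or $j=0$, and the exponent is at most $-4$.

**(G2).** For each listed section, the exponent in (5) is at least $-3$. For $\varphi\in\operatorname{supp}\tau$, the map $\psi\varphi$ is a maximizer of $\Sigma_J$. So (5) gives $\operatorname{val}(\theta\psi\varphi)=\operatorname{val}(\theta\psi)$.

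**(G3).** Let $e_1,e_2,e_3$ be the edges of $I$ that $\psi$ sends to $wx,xy,yz$. Each witness sends exactly two edges of $I$ to items, namely the two items of its conflict. Let $\kappa$ be the joint distribution of their images under a uniform lift in $\Sigma[M]$.

Such a lift is a uniform lift of $\psi$ in $\Sigma_J$ with independent twin indices. Hence the marginal $\mu_i$ does not depend on the witness. It is positive, because any choice for one edge extends to a lift by using universal points elsewhere. In the power we have $\eta=\delta$, so $\zeta=1$ suffices.

**(G4).** Use the images of $e_1,e_2,e_3$ under a uniform lift of $\theta\psi$, where $\theta$ is the section $(w^1,x_v,y_v,z^1)$. By the description of lifts just given, the marginals are the required couplings.

The edges $e_1$ and $e_3$ are disjoint. So every $l_v$-edge occurs together with every $r_v$-edge that joins two universal points, and vice versa. The support is therefore connected. □

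### 8.4 Proof of Lemma 10 When All Critical Graphs Are Stars

**Step 1: a violation by unweighted blocks.** Let $\mathbf A,\mathbf A'$ be $n_0\times n_0$ matrices that violate (1). Both are non-zero, so both have positive norm. For $T\subseteq E(F)$, let $\hom_T$ be the count that uses $\mathbf A$ on the edges of $T$ and $\mathbf A'$ on the others. Expanding the $p$-th power of each side of (1) gives a set $T$ with

$$\hom_T>\|\mathbf A\|_F^{|T|}\,\|\mathbf A'\|_F^{p-|T|}.$$

Rescale the two matrices to have equal norms and entries at most 1. Then $\hom_T>\hom(F,\mathbf A)=\hom(F,\mathbf A')$.

Build a random unit-weight system over $F$ with classes $[n_0]\times[M_0]$. Include edges independently, with probabilities given by $\mathbf A$ in the blocks of $T$ and by $\mathbf A'$ in the others. Then add a universal point to each class. As $M_0\to\infty$, a second-moment estimate shows that each value divided by $M_0^q$ converges in probability to the corresponding weighted count. So for some outcome:

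**(∗)** *The value of $\mathrm{id}$ exceeds the value of every map whose image is a single edge.*

Because of the universal points, every block is connected, and each of its edges lies in a lift of $\mathrm{id}$.

**Step 2: symmetry.** Let $\mathcal L$ be the set of lifts of $\mathrm{id}$. Take a sequence $x^1,\dots,x^b$ in which all of them occur equally often. The symmetric group $\mathfrak G=S_b$ acts on the $b$-th power of the system by permuting coordinates. Shrink the class of each $u$ to the orbit of $(x^1_u,\dots,x^b_u)$. Shrink each block to the orbit of the corresponding pair.

The identity retains at least $|\mathcal L|^b/(b+1)^{|\mathcal L|}$ lifts, obtained by permuting the sequence. Every value is at most the $b$-th power of its old value. Thus (∗) persists for large $b$. Now $\mathfrak G$ acts transitively on each class and on the edges of each block.

The new block of $uv$ is connected. To see this, join $i,j\in[b]$ when $x^i_u=x^j_u$ or $x^i_v=x^j_v$. This graph on $[b]$ is connected, since the old block is connected and all its edges occur in the sequence. Its transpositions therefore generate $\mathfrak G$. Each of them fixes an endpoint of the edge defined by the sequence, and so preserves the component of that edge. By transitivity, this component is the whole block.

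**Step 3: normalization.** Restrict the system to a minimal image of a maximizer. This gives a critical system over a star, which has at least two edges by (∗).

For any critical system over a star with at least two edges, and any maximizer $\psi$, Lemma 7 shows that $\psi$ sends $I$ onto that star. Since $I$ is critical, it is itself a star. Hence $I$ has at least two edges, and $\psi$ sends its center to the center. Let $L$ be the side of $F$ that contains the center of $I$, and let $R$ be the other side. As $F$ is connected, $\psi$ sends all of $L$ to the center. Together with (★), this gives:

**(†)** *Every system that has a maximizer has one that is constant on $L$.*

Let our star have center class $X$, leaf classes $Y_1,\dots,Y_d$ and blocks $G_1,\dots,G_d$. A *coloring* $\theta:R\to[d]$ denotes the map that sends $L$ to the center and each $r\in R$ to leaf $\theta(r)$. By (∗), some coloring has larger value than every constant coloring.

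Raise the leaf weights until all constant colorings have the value of the largest one. Then rescale the center weight so that this value is 1. Finally, keep only an inclusion-minimal set of leaves that supports a coloring of value above 1, and let $d$ again denote their number. We now have $d\ge2$, and:

- constant colorings have value 1;
- colorings that omit a color have value at most 1;
- the largest value of a coloring is some $g>1$.

Let $\sigma_j>0$ be the value of the map that sends $R$ to the center and $L$ to leaf $j$. Number the leaves so that $\sigma_1$ is largest. Choose $h\ge4$ with $g^{h-1}(\sigma_2/\sigma_1)^4\ge1$, and put $\Theta_0=\sigma_1^h$ and $\Theta_1=g\Theta_0$.

**Step 4: two-sided blocks.** For a word $P\in[d]^h$, let $G_P$ be the product of the blocks $G_{P(i)}$. It joins $X^h$ to $Y_P=\prod_iY_{P(i)}$. Put $\sigma_P=\prod_i\sigma_{P(i)}$, so that $\sigma_P\le\Theta_0$.

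For two words $P,P'$, the block $\langle P,P'\rangle$ joins a *left class* $X^h\times Y_{P'}$ to a *right class* $Y_P\times X^h$. The points $(x,y')$ and $(y,x')$ are adjacent when $xy\in G_P$ and $x'y'\in G_{P'}$. The weight of a class is the product of the weights of its factors.

The group $\mathfrak G^{2h}$ acts transitively on the edges of each such block. Each block is also connected, since walks in the factors can be padded to equal length.

Suppose a map sends $L$ to one left class, and sends each $r\in R$ along a block $\langle P_r,P'\rangle$. Its value is

$$\sigma_{P'}\prod_{i=1}^h\operatorname{val}\big(r\mapsto P_r(i)\big). \tag{6}$$

The same formula holds at a right class, with the roles of the two words exchanged.

**Step 5: the construction.** We write words by concatenation, with exponents denoting repetition. Let $P_a=2^a1^{h-a}$ for $0\le a\le4$. The template has *junctions* and leaves. Each block at a junction has a *color* in $[d]$ there.

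A *left junction of type $(a,b)$*, where $0\le a<b\le4$, is a left class $X^h\times Y_{1^h}$. It has one block of each color $j$, namely

$$\big\langle2^a\,j^{\,b-a}\,1^{h-b},\ 1^h\big\rangle.$$

Thus its blocks of colors 1 and 2 are $\langle P_a,1^h\rangle$ and $\langle P_b,1^h\rangle$.

Each $v\in V(Q)$ has a *right junction* $R_v$, with class $Y_{P_{\alpha(v)}}\times X^h$. A block $\langle P_{\alpha(v)},j^h\rangle$ at $R_v$ has color $j$ there. We connect the junctions as follows.

- For each $v$, create a left junction of type $(0,\alpha(v))$. Its block of color 2 is the item $s_v$, and it ends at $R_v$. Its block of color 1 is the item $l_v$, and it ends at a new leaf.
- For each edge $e=uv$ of $Q$ with $\alpha(u)<\alpha(v)$, create a left junction of type $(\alpha(u),\alpha(v))$. Its blocks of colors 1 and 2 are the items $s_{u,e}$ and $s_{v,e}$. They end at $R_u$ and $R_v$, respectively.
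- At $R_v$, the items $s_v$ and $s_{v,e}$ all have color 1. Add an item $r_v$ of color 2 that ends at a new leaf.
- At every junction, each color $j\ge3$ has one block. It is not an item, and it ends at a new leaf.

The in-items of $v$ are $s_v$ and the $s_{v,e}$. Its out-items are $l_v$ and $r_v$. Two items are in conflict if they have colors 1 and 2 at a common junction. This gives the required layout.

Consider a map that sends $L$ to a junction, and let $\theta(r)$ be the color of the block used by $r\in R$. By (6), its value is

$$\Theta_0\operatorname{val}(\theta)^{b-a}\ \text{ at a left junction of type }(a,b),\qquad\sigma_{P_{\alpha(v)}}\operatorname{val}(\theta)^h\ \text{ at }R_v. \tag{7}$$

A map that sends $L$ to one class and uses only one block has value $\sigma_P\le\Theta_0$ for some word $P$.

**(G1).** After the deletion, every junction lacks color 1 or color 2. By (7), every map that is constant on $L$ has value at most $\Theta_0$. By (†), so does every map.

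**(G2).** For a conflict, consider the star formed by its two items and the blocks of colors $j\ge3$ at their junction. The witness is the map into this star given by a coloring of value $g$. By (7) and the choice of $h$, its value is at least $\Theta_1$. By (†), it is a maximizer among the maps into this star, and these include all its compositions with $\varphi\in\operatorname{supp}\tau$.

**(G3).** Let every $\mu_i$ be uniform. To sample $\kappa_{ij}$, choose a uniform point of the junction in $\Sigma[M]$, and then choose independent uniform edges of the two items at that point. The blocks are biregular, so the marginals are uniform.

In the $t$-th power, let $\xi_j(x)$ be the surviving fraction of the color-$j$ edges of the witness star at a junction point $x$. Then $\delta=\mathbb E[\xi_1\xi_2]$, and $\xi_j=1$ for $j\ge3$.

The group $\mathfrak G^{2h}$, together with permutations of twin indices, acts on this star system and is transitive on the edges of each block. So a uniform lift of the witness sends the center of $I$ to a uniform point $x$. Given $x$, it sends each leaf of $I$ to a uniform neighbor of $x$ in the appropriate block.

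Given $x$, the $t$ coordinates are independent. In each coordinate, the leaves of $I$ have full support on the product of their neighborhoods. Indeed, any choice of neighbors extends to a lift that sends all of $L$ to the same point. Only finitely many such distributions occur, so Lemma 9 applies with a common exponent $\zeta'$. Applying it to the survival indicators, and then using Jensen's inequality, we obtain

$$\eta\ge\mathbb E\big[(\xi_1\xi_2)^{\zeta'p}\big]\ge\delta^{\zeta'p}.$$

**(G4).** Choose a uniform edge of $s_v$. Then independently choose a uniform $l_v$-edge at its left end and a uniform $r_v$-edge at its right end. The marginals are the required couplings.

The support of the last two edges is obtained from the block $s_v$ by replacing each point with the non-empty set of $l_v$-edges or $r_v$-edges at that point. It is connected because $s_v$ is connected.

This completes the proof of Lemma 10, and with it the proof of Theorem 3. □
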